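# On Estimating Frequency Moments When the Exponent Is Chosen After the Stream

Claude

*Autonomous unpublished manuscript*

**Abstract.** For each fixed $0<p\le 2$, the frequency moment $F_p=\sum_{i=1}^n|f_i|^p$ of a stream with insertions and deletions can be estimated to within $1\pm\epsilon$ in $\Theta(\epsilon^{-2}\log n)$ bits. The optimal sketches have $p$ built into them. Sketches that allow $p$ to be named after the stream, such as that of Ganguly and Cormode, are larger. The smallest one we know of, due to Wang, uses $O(\epsilon^{-2}\log^2 n)$ bits.

We determine the cost of postponing the choice of $p$, up to constant factors. We assume that $p$ is at least a fixed constant $p_0>0$, that frequencies are polynomially bounded integers, and that $n^{-0.49}\le\epsilon\le 1/20$. If $p$ may be any point of $[p_0,2]$, the space complexity is $\Theta(\epsilon^{-2}\log^{3/2}n)$ bits. If the estimates must be correct for all these $p$ at once, it is $\Theta(\epsilon^{-2}\log^{3/2}n\,\log\log n)$. For an arbitrary set $P\subseteq[p_0,2]$ of possible exponents it is $\Theta(K\epsilon^{-2}\log n)$, where $K$ is the largest number such that $P$ contains $K$ points at pairwise distance at least $K/\ln n$. Our basic sketch is linear, uses neither stable distributions nor a random oracle, and changes two counters per update.

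## 1 Introduction

A summary of a data stream is often built long before anyone knows what will be asked of it. An analyst comparing the rows of a large matrix in $\ell_p$ distance may want to tune $p$ after the data has gone by. A network monitor may want the Rényi entropies of its traffic over a whole range of orders. In both cases a single summary has to serve many frequency moments.

We consider a stream of updates $(i,v)$, each of which adds the integer $v$ to the frequency $f_i$ of an item $i\in[n]$. Frequencies may be negative. Updates and frequencies are bounded in absolute value by $M=n^c$, for a constant $c\ge1$. We fix a constant $p_0\in(0,2)$ and write $L=\ln n$. Throughout, $n$ is sufficiently large, and hidden constants depend only on $p_0$ and $c$ unless stated otherwise. Space means the number of bits kept between updates.

Let $P\subseteq[p_0,2]$ be a nonempty set of exponents, which may depend on $n$. A *$P$-sketch* is a one-pass randomized algorithm that is told $P$, but not $p$. For every stream and every $p\in P$, it must compute from its final memory an estimate satisfying $|\hat F_p-F_p|\le\epsilon F_p$ with probability at least $1-\delta$. The sketch is *simultaneous* if, with probability at least $2/3$, this inequality holds for all $p\in P$ together. We ask how large these sketches must be.

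### 1.1 Review

*A single exponent.* Alon, Matias and Szegedy [1] estimate $F_2$ with $O(\epsilon^{-2})$ counters, and Thorup and Zhang [19] do so while changing one counter per update. Indyk [10] handles $0<p<2$ by taking inner products with vectors of $p$-stable variables. Li [16] studies sparse variants with Pareto weights. Kane, Nelson and Woodruff [15] show that $\Theta(\epsilon^{-2}\log n)$ bits are necessary and sufficient, and Jayram and Woodruff [13] show that failure probability $\delta$ costs a factor $\Theta(\log\frac1\delta)$. Kane, Nelson, Porat and Woodruff [14] obtain optimal space with update time $O(\log^2\frac1\epsilon\log\log\frac1\epsilon)$. Each of these sketches is tied to one value of $p$.

*Hierarchical sampling.* Ganguly and Cormode [7] estimate $F_p$ without stable variables. Building on [11, 3], they subsample the stream at $O(\log n)$ rates and keep a COUNTSKETCH [6] at each rate. Their goal is fast updates, for which they accept space $\epsilon^{-2-p}\operatorname{polylog} n$. Their construction has a further property, which is our starting point. The exponent affects only the number of buckets and the final formula, so a single large enough structure serves every $p<2$. Sampling sketches of this kind were later shown to be universal for wide classes of functions [5, 4].

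*Harmonic sketches.* Wang [20], and Pettie and Wang [18], express a function of the frequencies as a mixture of cosines and estimate the cosines directly. Wang's sketch assumes a random oracle and covers many functions, including $F_p$ for all $p\in[0,2]$. It uses $O(\epsilon^{-2}\log^2n)$ bits. To our knowledge this is the best previous bound for a $[p_0,2]$-sketch, and the best previous lower bound is the $\Omega(\epsilon^{-2}\log n)$ bound for a single exponent.

*The gap.* The second logarithm appears natural. Sampling sketches and harmonic sketches both keep $\Theta(\log n)$ sampling rates. Also, $F_p$ can change by a constant factor when $p$ moves by $1/\log n$, which suggests that there are $\Theta(\log n)$ different moments to store. We show that the true overhead is $\Theta(\sqrt{\log n})$.

*Contributions.* Define
$$K=K(P)=\max\{k:\ P\text{ contains $k$ points at pairwise distance at least } k/L\}.$$
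For $n^{-0.49}\le\epsilon\le1/20$ and $1/n\le\delta\le1/3$, we prove that the smallest $P$-sketch uses
$$\Theta\!\left(K\,\epsilon^{-2}\log n\,\log\tfrac1\delta\right)\text{ bits}$$
(Theorems 8 and 12). The upper bound includes the random seed. The lower bound holds for all one-pass algorithms, even if random bits are free. The table lists some special cases at constant $\delta$.

| Possible exponents $P$ | Optimal space in bits |
|---|---|
| one point | $\Theta(\epsilon^{-2}\log n)$, known [15] |
| $s$ equally spaced points spanning $[p_0,2]$ | $\Theta(\epsilon^{-2}\log n\cdot\min(s,\sqrt{\log n}))$ |
| an interval of length $\Delta$ | $\Theta(\epsilon^{-2}\log n\cdot(1+\sqrt{\Delta\log n}))$ |
| all of $[p_0,2]$ | $\Theta(\epsilon^{-2}\log^{3/2}n)$ |

For simultaneous $[p_0,2]$-sketches the tight bound is $\Theta(\epsilon^{-2}\log^{3/2}n\log\log n)$ (Theorems 9 and 12).

For constant $\delta$, our $P$-sketch changes only two counters per update. It therefore keeps both features of [7], sparse updates and an exponent chosen afterwards, and pays no extra space for either.

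*Technique.* Think of $2^a$ items of frequency $2^b$ as the point $(b,a)$ in a square of side $O(\log n)$. Their contribution to $F_p$ is $2^{a+pb}$. A convex curve in this square can carry $\Theta(\sqrt{\log n})$ points, each of which dominates all the others for its own $p$. This is the source of the lower bound.

For the upper bound, consider the distribution of the random weights on a doubly logarithmic plot. The tail of a $p$-stable distribution is a line of slope $-p$. We replace the line by a curve that takes every slope in $P$, approximately, over a stretch of length $L/K$. Rescaling a counter shifts the curve horizontally, and this can be done at query time. Subsampling shifts it vertically, and this has to be done in advance. We show that about $K$ bands of vertical shifts suffice to piece together any required line.

Several ingredients come from earlier work. Reading counters through cosines goes back to [15], and formula (1) below is the basis of [20, 18]. Random rescaling of items is used in precision sampling [2], and Corollary 3 is a cosine analogue of linear counting [21]. Our lower bound uses the majority encoding of [12, 13] and the removal of larger scales from [15]. The extra logarithmic cost of simultaneous success was identified, for independent instances, in [17]. The curved weight distribution and the matching arrangement of hard instances are the new ingredients.

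*Organization.* Section 2 analyzes cosines of the counters of a hash table. Section 3 presents the sketch, and Section 4 proves the lower bounds. Section 5 concludes. The appendices deal with bounded independence and finite precision.

## 2 Cosine estimates from a hash table

Write $\kappa(x)=1-\cos x$ and $H(s)=\sum_i\kappa(sf_i)$. For $0<p<2$, a change of variable in each summand gives
$$T:=\int_{-\infty}^{\infty}H(e^u)e^{-pu}\,du=I_pF_p,\qquad\text{where } I_p=\int_{-\infty}^\infty\kappa(e^u)e^{-pu}\,du. \tag{1}$$
Splitting the last integral at $0$ shows that $\frac16\le I_p\le\frac1{2(2-p)}+\frac2p$. Since $\kappa(x)\le2|x|^p$, we also have
$$H(e^u)\le12\,Te^{pu}. \tag{2}$$

The following lemma is proved in Appendix A. Related statements appear in [15, 8].

**Lemma 1.** *Let $d\ge2$, and let $X_1,\dots,X_n$ be symmetric, $2d$-wise independent real random variables. Put $G=\sum_i\mathsf E[\kappa(X_i)]$ and $Q=\sum_i\mathsf E[\kappa(X_i)^2]$. If $G\le1$, then*
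$$\Big|\mathsf E\Big[\cos\sum_iX_i\Big]-\prod_i\mathsf E[\cos X_i]\Big|=O\big(4^{-d}(G^2+Q)\big).$$

Consider a table of $m\ge4$ buckets, where $m$ is a power of two, and let $d=\log_2m$. Item $i$ chooses a uniform bucket $b_i$, a magnitude that may be random and may depend on $b_i$, and an independent uniform sign. Let $X_{ib}$ be the signed magnitude if $b=b_i$, and $0$ otherwise. The choices of different items are $2d$-wise independent. Define
$$\xi_b=\kappa\Big(\sum_iX_{ib}\Big),\qquad G_b=\sum_i\mathsf E[\kappa(X_{ib})].$$

**Lemma 2.** *Suppose that $G_b\le1/4$ for all $b$. Then:*

1. $\mathsf E[\xi_b]=1-e^{-G_b}+O(G_b/m)$.
2. $\mathsf{Var}[\sum_b\omega_b\xi_b]=O(\sum_b\omega_bG_b)$ *for all $\omega_1,\dots,\omega_m\in[0,2]$.*
3. *If each item $i$ has a fixed magnitude $x_i$, and $H=\sum_i\kappa(x_i)$, then $\mathsf{Var}[\sum_b\xi_b]=O(H^2/m)$.*

*Proof.* Let $\psi_{ib}=\mathsf E[\kappa(X_{ib})]\le2/m$. Put $Q_b=\sum_i\mathsf E[\kappa(X_{ib})^2]\le2G_b$ and $\eta_b=(G_b^2+Q_b)/m^2\le 3G_b/m^2$. Write $c_b=1-\xi_b=\cos\sum_iX_{ib}$.

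By Lemma 1, $\mathsf E[c_b]=\prod_i(1-\psi_{ib})+O(\eta_b)$. The product differs from $e^{-G_b}$ by at most $\frac12\sum_i\psi_{ib}^2\le G_b/m$. This proves part 1.

Next we use the identities $\cos^2x=\frac12+\frac12\cos2x$ and $\kappa(2x)=4\kappa(x)-2\kappa(x)^2$. We also use $\prod_i(1-z_i)=1-\sum_i z_i+O((\sum_i z_i)^2)$, valid for $z_i\in[0,1]$. Applying Lemma 1 to the variables $2X_{ib}$ gives
$$\mathsf E[c_b^2]=1-2G_b+Q_b+O(G_b^2+\eta_b),\qquad \mathsf E[c_b]^2=1-2G_b+O(G_b^2+\eta_b).$$
Hence
$$\mathsf{Var}[\xi_b]=Q_b+O(G_b^2+\eta_b). \tag{3}$$

For $a\ne b$, we have $c_ac_b=\frac12\sum_\pm\cos\sum_i(X_{ia}\pm X_{ib})$. At most one of $X_{ia}$ and $X_{ib}$ is nonzero, so Lemma 1 gives
$$\mathsf E[c_ac_b]=\prod_i(1-\psi_{ia}-\psi_{ib})+O(\eta_a+\eta_b).$$
Moreover,
$$\prod_i(1-\psi_{ia})(1-\psi_{ib})-\prod_i(1-\psi_{ia}-\psi_{ib})\ \ge\ \sum_i\psi_{ia}\psi_{ib}\prod_{j\ne i}(1-\psi_{ja}-\psi_{jb}).$$
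Therefore
$$\mathsf{Cov}[\xi_a,\xi_b]\le-(1-G_a-G_b)\sum_i\psi_{ia}\psi_{ib}+O(\eta_a+\eta_b). \tag{4}$$
Part 2 follows from (3) and (4) by dropping the negative term.

For part 3, let $Q=\sum_i\kappa(x_i)^2\le\min(H^2,2H)$. Then $G_b=H/m$, $Q_b=Q/m$, $\sum_i\psi_{ia}\psi_{ib}=Q/m^2$ and $\eta_b\le2H^2/m^3$. Summing (3) and (4) bounds the variance by
$$Q-\Big(1-\frac1m\Big)\Big(1-\frac{2H}m\Big)Q+O\Big(\frac{H^2}m\Big)=O\Big(\frac{H^2}m\Big).\qquad\square$$

Let $\lambda(z)=-\ln(1-\min(z,\frac12))$ for $z\in[0,2]$. This function is 2-Lipschitz, and $\lambda(1-e^{-G})=G$ for $0\le G\le1/4$. Consider one row of a COUNTSKETCH, with random signs $\sigma_i$ and counters $A_b=\sum_{i:b_i=b}\sigma_if_i$. Define
$$\hat H(s)=m\,\lambda\Big(\frac1m\sum_b\kappa(sA_b)\Big).$$

**Corollary 3.** *If $H(s)\le m/4$, then $\mathsf E|\hat H(s)-H(s)|=O(H(s)/\sqrt m)$.*

*Proof.* We have $|\hat H(s)-H(s)|\le2\,|\sum_b\kappa(sA_b)-m(1-e^{-H(s)/m})|$. Apply parts 1 and 3 of Lemma 2 with $x_i=|sf_i|$. $\square$

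## 3 Estimating $F_p$ for an unknown $p$

By (2) and Corollary 3, one COUNTSKETCH row estimates the integrand of (1) for all $u$ below a cutoff. Above the cutoff its buckets are too crowded, and we have to subsample. We use a single additional row, whose buckets have different sampling depths and whose items carry random weights.

*The weight curve.* Let $w=L/K$. Since $K(K-1)\le2L$, we have $w\ge1$. Choose a maximal subset of $P$ whose points are at pairwise distance at least $(K+1)/L$. By the definition of $K$, it has $K_0\le K$ points. Round them up to multiples of $1/n$, and call the results $\alpha_1<\dots<\alpha_{K_0}$. These lie in $[p_0,2]$, and every $p\in P$ is within $(K+1)/L+1/n\le3/w$ of one of them.

Put $Y=K_0w\le L$. Let $\gamma:[0,Y]\to[0,2L]$ be the continuous function with $\gamma(0)=0$ and slope $\alpha_j$ on the $j$th piece $[(j-1)w,jw]$. It is increasing and convex. At a breakpoint, $\gamma'$ denotes either adjacent slope.

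*The data structure.* Let $g=\Theta(1/\epsilon)$ be a power of two, with a sufficiently large constant factor. Let $J$ be the least power of two that is at least $8Kg$. There are $J$ levels of $g$ buckets each, so the number of buckets is $m=Jg=\Theta(K\epsilon^{-2})$. Level $r$ has depth
$$\theta_r=-2L+rw/g,\qquad r=0,\dots,J-1.$$
The largest depth lies in $[5L,14L]$.

Item $i$ receives three independent values: a uniform bucket $b_i$, a uniform sign $\sigma_i$, and an exponential variable $\Lambda_i$ of mean 1. These triples are $2d$-wise independent across items, where $d=\log_2m$. If $b_i$ is in level $r$, the weight of item $i$ is
$$S_i=\begin{cases}\exp\big(\gamma^{-1}(\Lambda_i-\theta_r)\big)&\text{if }0\le\Lambda_i-\theta_r\le\gamma(Y),\\0&\text{otherwise.}\end{cases}$$
Bucket $b$ holds two counters,
$$A_b=\sum_{i:b_i=b}\sigma_if_i,\qquad C_b=\sum_{i:b_i=b}\sigma_iS_if_i .$$
We treat the weights as real numbers here and round them in Appendix B.

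*The estimator.* Suppose that the query is $p\in P$. If $p>2-1/n$, we return $\sum_bA_b^2$. This has mean $F_2$ and variance at most $2F_2^2/m$ [19], and $F_p\le F_2\le M^{1/n}F_p$. It is therefore accurate enough with probability $9/10$. From now on, $p\le2-1/n$.

Define
$$\gamma^*=\max_{y\in[0,Y]}\big(py-\gamma(y)\big)\in[0,2L],\qquad\beta(y)=\gamma'(y)\,e^{py-\gamma(y)-\gamma^*},$$
with $\beta=0$ outside $[0,Y]$. Let $N=\frac{pg}w\int\beta(y)\,dy$.

The estimator tries each power of two $W\in[1,n^{2c+3}]$ as a guess for the scale of $T$. For a given $W$, set
$$u_0=\frac1p\ln\frac mW,\qquad\tau_r=u_0+\frac{\theta_r-\gamma^*}p,$$
$$\beta_r(u)=\beta(u-\tau_r)\,\mathbf 1[\gamma(u-\tau_r)+\theta_r\ge0],\qquad\chi(u)=\frac1N\sum_{r=0}^{J-1}\beta_r(u).$$
None of these quantities depends on the stream. From the counters, compute
$$Z_r=\frac1g\sum_{b\text{ in level }r}\kappa(e^{\tau_r}C_b),$$
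$$\hat T(W)=\frac WN\sum_r\lambda(Z_r)+\int_{-\infty}^{u_0}(1-\chi(u))\,\hat H(e^u)\,e^{-pu}\,du. \tag{5}$$
We return $\hat T(W)/I_p$ for the largest $W$ such that $\hat T(W)\ge W/200$. If there is no such $W$, we return $0$.

*Analysis.* If $f=0$, the output is $0$. Assume that $f\ne0$, so that $1/6\le T\le n^{2c+2}$. The first lemma is the only place where we use $p\in P$.

**Lemma 4.** *We have $0\le\beta\le2$, the total variation of $\beta$ on $\mathbb R$ is at most 8, and $N\ge p_0^2e^{-3}g$.*

*Proof.* The function $\beta$ is a product of two factors, both extended by zero outside $[0,Y]$. The factor $\gamma'$ is bounded by 2 and has variation at most 4. The exponential factor is unimodal and bounded by 1, so it has variation at most 2. This proves the first two claims.

Let $\alpha_j$ be the slope nearest to $p$. The function $py-\gamma(y)$ increases on pieces whose slope is below $p$ and decreases on pieces whose slope is above $p$. It therefore attains its maximum at an endpoint of the $j$th piece. On that piece it varies by $|p-\alpha_j|w\le3$. Thus $\beta\ge p_0e^{-3}$ on an interval of length $w$, which gives the bound on $N$. $\square$

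We take $g$ large enough that $N\ge8$. The next lemma shows that the functions $\beta_r/N$ form an approximate partition of unity above $u_0$.

**Lemma 5.** *For all $u$, we have $0\le\chi(u)\le1+8/N$. For $u_0\le u\le u_0+3L/p$, we have $\chi(u)\ge1-8/N$.*

*Proof.* Extend $\theta_r$ and $\tau_r$ to all integers $r$. The $\tau_r$ are spaced $w/(pg)$ apart. Comparing a Riemann sum with its integral, and using the bound on the variation, gives
$$\Big|\sum_{r\in\mathbb Z}\beta(u-\tau_r)-N\Big|\le8.$$
This proves the first claim.

For the second, suppose that $y=u-\tau_r$ lies in $[0,Y]$. By the definition of $\tau_r$,
$$\theta_r=p(u-u_0)-py+\gamma^*. \tag{6}$$
If $0\le p(u-u_0)\le3L$, then $\theta_r\in[-2L,5L]$, so $r$ is one of the existing levels. Equation (6) also gives $\gamma(y)+\theta_r\ge p(u-u_0)\ge0$, so the indicator in $\beta_r(u)$ equals 1. Hence $N\chi(u)$ is the full sum over $\mathbb Z$. $\square$

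For a bucket $b$ in level $r$, put $X_{ib}=e^{\tau_r}\sigma_iS_if_i\,\mathbf 1[b_i=b]$. The quantity $G_b$ of Lemma 2 depends only on $r$, and we denote it by $G_r$.

**Lemma 6.** $\displaystyle G_r=\frac1W\int_{-\infty}^\infty\beta_r(u)H(e^u)e^{-pu}\,du.$

*Proof.* Given that $b_i$ is in level $r$, the variable $y=\ln S_i$ has sub-probability density $\gamma'(y)e^{-\gamma(y)-\theta_r}\,\mathbf 1[\gamma(y)+\theta_r\ge0]$ on $[0,Y]$. Hence
$$G_r=\frac1m\int_0^YH(e^{\tau_r+y})\,\gamma'(y)\,e^{-\gamma(y)-\theta_r}\,\mathbf 1[\gamma(y)+\theta_r\ge0]\,dy.$$
Substitute $u=\tau_r+y$. By (6),
$$\gamma'(y)e^{-\gamma(y)-\theta_r}=\beta(y)e^{-p(u-u_0)}=\frac mW\,\beta(y)e^{-pu}.\qquad\square$$

**Lemma 7.** *For every guess $W\ge50T$, we have $\mathsf E|\hat T(W)-T|=O(\sqrt{TW}/g)$.*

*Proof.* Write $\phi(u)=H(e^u)e^{-pu}$, and split $T=\int\phi$ as
$$T=\int_{-\infty}^\infty\chi\phi+\int_{-\infty}^{u_0}(1-\chi)\phi+\int_{u_0}^\infty(1-\chi)\phi=T_1+T_2+T_3.$$
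Note that $|1-\chi|\le1$ everywhere.

The estimator omits $T_3$. By Lemma 5, the part of $T_3$ below $u_0+3L/p$ has absolute value at most $8T/N$. Since $H\le2n$, the remaining part has absolute value at most $\min(T,\,2Wn^{-2}/p)=O(\sqrt{TW}/n)$. Thus $|T_3|=O(\sqrt{TW}/g)$.

For $u\le u_0$, inequality (2) gives $H(e^u)\le12mT/W\le m/4$. By Corollary 3, the integral in (5) estimates $T_2$ with expected absolute error $O(T/\sqrt m)=O(T/g)$.

It remains to consider $T_1$. Let $\Gamma=\sum_rG_r$. By Lemma 6,
$$T_1=\frac WN\Gamma,\qquad\Gamma\le\frac{2NT}W,\qquad G_r\le\frac{2T}W\le\frac1{25}.$$
So Lemma 2 applies. Its first part shows that $\mu_r=\mathsf E[Z_r]$ satisfies $\mu_r\le1/4$ and $\lambda(\mu_r)=G_r+O(G_r/m)$. For all $z\in[0,2]$,
$$\lambda(z)=\lambda(\mu_r)+\lambda'(\mu_r)(z-\mu_r)+O\big((z-\mu_r)^2\big),\qquad 1\le\lambda'(\mu_r)\le\tfrac43.$$
The second part of Lemma 2 gives $\mathsf{Var}[Z_r]=O(G_r/g)$ and $\mathsf{Var}[\sum_r\lambda'(\mu_r)Z_r]=O(\Gamma/g)$. Consequently,
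$$\mathsf E\Big|\sum_r\lambda(Z_r)-\Gamma\Big|=O\big(\sqrt{\Gamma/g}+\Gamma/g\big).$$
After multiplication by $W/N$, this is $O(\sqrt{TW/(Ng)}+T/g)$, which is $O(\sqrt{TW}/g)$ by Lemma 4. $\square$

These lemmas yield our main upper bound.

**Theorem 8.** *Let $P\subseteq[p_0,2]$, $n^{-1/2}\le\epsilon\le1/20$ and $0<\delta\le1/3$. There is a linear $P$-sketch that uses $O(K\epsilon^{-2}\log n\log\frac1\delta)$ bits, including its random seed.*

*For $\delta\ge1/10$, an update changes two counters. It takes $O(\log(K/\epsilon))$ integer and finite-field operations on $O(\log n)$-bit words, together with one logarithm and one exponential evaluated to $O(\log n)$ bits.*

*Proof.* The guesses form a geometric sequence, so Lemma 7 gives
$$\mathsf E\sum_{W\ge50T}\frac{|\hat T(W)-T|}W=O(1/g).$$
By Markov's inequality, there is a constant $C$ such that, with probability $9/10$, every guess $W\ge50T$ satisfies $|\hat T(W)-T|\le CW/g$. Take $g\ge400C/\epsilon$.

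On this event, the guess in $[50T,100T)$ satisfies $\hat T(W)\ge W/100-W/400\ge W/200$. The selected guess is therefore at least $50T$. It also satisfies $T\ge W/200-W/400=W/400$. Its error is thus at most $400CT/g\le\epsilon T$.

Appendix B gives the bounds on space and time. For $\delta<1/10$, take the median of $O(\log\frac1\delta)$ independent copies. $\square$

To make all estimates correct together, we interpolate in $p$, an idea used for entropy estimation in [9].

**Theorem 9.** *For $n^{-0.49}\le\epsilon\le1/20$, there is a simultaneous $[p_0,2]$-sketch that uses $O(\epsilon^{-2}\log^{3/2}n\log\log n)$ bits.*

*Proof.* Divide $[p_0,2]$ into $O(L)$ intervals of length $h\le1/\ln M$. Let $D=\lceil\log_2\frac1\epsilon\rceil$, and place $2D^2+1$ equally spaced nodes in each interval, including its endpoints. There are $O(L^3)$ nodes. Theorem 8 with $\delta=\Theta(L^{-3})$ estimates $F_p$ at all of them with probability $2/3$, within the stated space.

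On an interval $[a,a+h]$, we have $F_{a+t}=\sum_{f_i\ne0}|f_i|^ae^{t\ln|f_i|}$, where $0\le t\ln|f_i|\le1$. Hence $F_a\le F_{a+t}\le eF_a$. Also, the Taylor polynomial $\pi(t)$ of degree $D$ approximates $F_{a+t}$ to within $eF_a/(D+1)!\le e\epsilon F_a$.

Let $\hat\pi$ be a polynomial of degree at most $D$ that minimizes the largest deviation from the estimates at the nodes. The deviation of $\pi$ is at most $2e\epsilon F_a$, so $|\hat\pi-\pi|\le4e\epsilon F_a$ at the nodes. By Markov's polynomial inequality, the derivative of $\hat\pi-\pi$ is at most $2D^2/h$ times its maximum absolute value on the interval. Every point is within $h/(4D^2)$ of a node, so this maximum is at most $8e\epsilon F_a$. Thus $\hat\pi$ has relative error at most $9e\epsilon$ throughout the interval. Rescaling $\epsilon$ completes the proof. $\square$

*Remarks.* 1. If $P$ is a single point $p$, the weights are essentially $e^{(\Lambda_i-\theta_r)/p}$, which is a Pareto distribution as in [16]. If $P=[p_0,2]$ and the slopes are evenly spaced, $\gamma$ is a polygonal approximation to a parabola. The weights then resemble a truncated log-normal distribution whose logarithm has variance $\Theta(\log n)$.

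2. The algorithm never identifies a frequent item. Large frequencies are handled by part 3 of Lemma 2, which reflects the fact that $\kappa(sA_b)$ is exact when a bucket contains a single item.

## 4 A matching lower bound

We arrange $\Omega(K\log n)$ independent instances in an array. Each can be read by choosing a suitable $p$ after deleting the instances of higher layers. In this section, $n^{-0.49}\le\epsilon\le1/20$.

*The array.* Let $K'=\lceil K/10^4\rceil$, and choose $p_1<\dots<p_{K'}$ in $P$ with gaps at least $K/L$. Set
$$\Delta=\lceil12L/K\rceil\le13L/K,\qquad s=\lceil6/p_0\rceil,\qquad L'=\lfloor L/s\rfloor.$$
Define $a_{K'}=0$ and $a_j=a_{j+1}+\Delta(p_j+p_{j+1})/2$ for $j<K'$. For $j\in[K']$ and $\ell\in[L']$, the *cell* $(j,\ell)$ belongs to *layer* $\ell$. Its multiplicity and magnitude are
$$n_j=\lceil2^{a_j}\rceil,\qquad v_{j\ell}=2^{(j-1)\Delta+\ell s}.$$
Since $(K'-1)\Delta\le0.0013L$, we have $n_j\le2n^{0.002}$ and $2v_{j\ell}\le n$.

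**Lemma 10.** *For every cell $(j,\ell)$,*
$$\sum_{\substack{(j',\ell')\ne(j,\ell)\\ \ell'\le\ell}}n_{j'}\,v_{j'\ell'}^{\,p_j}\ \le\ \frac18\,n_j\,v_{j\ell}^{\,p_j}.$$

*Proof.* When $j'$ increases by one, $a_{j'}+p_j(j'-1)\Delta$ changes by $\Delta\big(p_j-\frac{p_{j'}+p_{j'+1}}2\big)$. This change is at least $6$ for $j'<j$ and at most $-6$ for $j'\ge j$. Also, $p_js\ge6$ and $2^{a_{j'}}\le n_{j'}\le2^{a_{j'}+1}$. Each summand is therefore at most $2\cdot64^{-|j-j'|-(\ell-\ell')}$ times $n_jv_{j\ell}^{p_j}$. These factors sum to at most $2\big(\frac{65}{63}\cdot\frac{64}{63}-1\big)<\frac18$. $\square$

*The encoding.* Let $k$ be the largest odd integer not exceeding $1/(400\epsilon^2)$, and let $t=k\lceil L^2\rceil$. Fix an alphabet size $2\le q\le n$. Alice holds independent uniform symbols $X_{j\ell i}\in[q]$, one for each cell $(j,\ell)$ and each $i\in[k]$. She and Bob share independent uniform vectors $R_{i,x}\in\{\pm1\}^t$, for $i\in[k]$ and $x\in[q]$. They also share the random tape of the streaming algorithm.

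For each cell, Alice forms the coordinatewise majority
$$z_{j\ell}=\operatorname{sign}\sum_{i=1}^kR_{i,X_{j\ell i}}\in\{\pm1\}^t.$$
She inserts $n_j$ copies of the vector $v_{j\ell}z_{j\ell}$ into the stream, using fresh items for every copy. This takes at most $2n^{0.002}K'L't\le n$ items. She sends the memory state $\Pi$ to Bob.

The correlation $\langle z_{j\ell},R_{i,x}\rangle/t$ has mean $0$ if $x\ne X_{j\ell i}$. If $x=X_{j\ell i}$, its mean is
$$\rho=\binom{k-1}{(k-1)/2}2^{-(k-1)}\ge\frac1{\sqrt{2k}}>14\epsilon.$$
Let $\mathcal G$ be the event that all these correlations are within $\rho/8$ of their means. There are at most $n^2$ of them. By Hoeffding's inequality, $\mathcal G$ fails with probability at most $2n^2e^{-L^2/256}=o(1)$.

**Lemma 11.** *Suppose that Bob knows the symbols in all layers above $\ell$, and chooses $i\in[k]$ and $x\in[q]^{K'}$. He can extend the stream so that, on $\mathcal G$ and for every $j$, a $(1\pm\epsilon)$-estimate of $F_{p_j}$ determines whether $x_j=X_{j\ell i}$.*

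*Proof.* Bob deletes the layers above $\ell$. For each $j$, he adds $v_{j\ell}R_{i,x_j}$ to every copy in cell $(j,\ell)$. Let $c_j=\langle z_{j\ell},R_{i,x_j}\rangle/t$. Each of these copies now has $t(1+c_j)/2$ entries of magnitude $2v_{j\ell}$, and its other entries are zero. The magnitudes in lower layers do not depend on Alice's input.

Fix $j$ and put $V=n_j(2v_{j\ell})^{p_j}t/2$. By Lemma 10, $F_{p_j}/V\le9/4<3$, and
$$F_{p_j}/V=\text{(a known constant)}+c_j+\sum_{j'\ne j}\omega_{j'}c_{j'},$$
where $\omega_{j'}\ge0$ and $\sum_{j'\ne j}\omega_{j'}\le1/8$. Bob divides the estimate by $V$ and subtracts the constant. On $\mathcal G$, the result differs from $\rho\,\mathbf 1[x_j=X_{j\ell i}]$ by at most
$$\frac\rho8+\frac18\cdot\frac{9\rho}8+3\epsilon<\frac\rho2.\qquad\square$$

**Theorem 12.** *Let $n^{-0.49}\le\epsilon\le1/20$. The following bounds hold even if random bits are free.*

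1. *For $P\subseteq[p_0,2]$ and $1/n\le\delta\le1/3$, every $P$-sketch uses $\Omega(K\epsilon^{-2}\log n\log\frac1\delta)$ bits.*
2. *Every simultaneous $[p_0,2]$-sketch uses $\Omega(\epsilon^{-2}\log^{3/2}n\log\log n)$ bits.*

*Proof.* Let $\mathcal R$ denote the shared randomness, and let $X_{>\ell}$ denote the symbols above layer $\ell$. Write $X_{\ell i}=(X_{j\ell i})_{j\in[K']}$. If the algorithm uses $S$ bits, the chain rule and the independence of the symbols give
$$S\ \ge\ \sum_{\ell,i}I(X_{\ell i};\Pi\mid X_{>\ell},\mathcal R)\ \ge\ \sum_{j,\ell,i}I(X_{j\ell i};\Pi\mid X_{>\ell},\mathcal R). \tag{7}$$

For part 1, take $q=\max(2,\lfloor1/(3\delta)\rfloor)$, so that $(q-1)\delta\le1/3$. Bob restarts the algorithm from $\Pi$ to test each of the values $x_j=1,\dots,q-1$ by Lemma 11. By the union bound, he recovers $X_{j\ell i}$ with probability at least $2/3-o(1)\ge0.6$. Let $h_2$ be the binary entropy function. Fano's inequality bounds each term of the last sum in (7) from below by
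$$\log_2q-h_2(0.4)-0.4\log_2(q-1)=\Omega(\log q).$$
There are $K'L'k=\Omega(K\epsilon^{-2}\log n)$ terms, and $\log q=\Omega(\log\frac1\delta)$.

For part 2, we have $K'=\Theta(\sqrt L)$. Take $q=\lfloor\sqrt{K'}\rfloor$, and fix $\ell$ and $i$. For $\zeta,x\in[q]^{K'}$, let $\operatorname{eq}(\zeta,x)$ be the set of positions where they agree. From his view $(\Pi,X_{>\ell},\mathcal R)$, Bob computes for each $x$ a set $\operatorname{out}(x)$. By Lemma 11, this set equals $\operatorname{eq}(X_{\ell i},x)$ with probability at least $0.6$.

Call $\zeta$ *plausible* for a view if $\operatorname{eq}(\zeta,x)=\operatorname{out}(x)$ for at least a fifth of all $x$. By averaging, $X_{\ell i}$ is plausible with probability at least $1/2$.

If $\zeta$ and $\zeta'$ differ in at least $K'/2$ positions, then $\operatorname{eq}(\zeta,x)=\operatorname{eq}(\zeta',x)$ for at most a fraction $(1-2/q)^{K'/2}=o(1)$ of all $x$. So no view has six plausible vectors that are pairwise this far apart. The plausible vectors thus lie in five Hamming balls of radius $K'/2$, and there are at most $5\cdot2^{K'}q^{K'/2}$ of them.

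Conditioning on whether $X_{\ell i}$ is plausible shows that its entropy given the view is at most $\frac34K'\log_2q+O(K')$. Each term of the first sum in (7) is therefore $\Omega(K'\log K')$. There are $L'k=\Omega(\epsilon^{-2}\log n)$ such terms. $\square$

## 5 Conclusions

For exponents in $[p_0,2]$ and the stated range of accuracies, choosing $p$ after the stream multiplies the optimal space by $\Theta(K(P))$. The factor is $\Theta(\sqrt{\log n})$ for the whole interval, and simultaneous correctness on that interval costs a further $\Theta(\log\log n)$. At constant failure probability, the optimal $P$-sketch needs only two rows of counters and one hash function.

Three questions remain. Our constants depend on $p_0$, so the results do not cover exponents that tend to zero with $n$. Our lower bound uses negative frequencies, and does not settle streams in which all frequencies stay nonnegative. Finally, we have not optimized the time needed to evaluate (5) at a query.

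## A Cosines under bounded independence

*Proof of Lemma 1.* Reduce each $X_i$ modulo $2\pi$ to a variable $\bar X_i\in[-\pi,\pi]$, using an odd reduction map. The new variables are symmetric and $2d$-wise independent, and none of the cosines changes. They also satisfy $\bar X_i^2\le\frac{\pi^2}2\kappa(X_i)$.

Let $\Sigma=\sum_i\bar X_i$, and let $\Sigma'$ be a sum of fully independent variables with the same marginals. By symmetry, $\mathsf E[\cos\Sigma']=\prod_i\mathsf E[\cos X_i]$. The first $2d$ moments of $\Sigma$ and $\Sigma'$ agree, so Taylor's theorem gives
$$\big|\mathsf E[\cos\Sigma]-\mathsf E[\cos\Sigma']\big|\le\frac{2\,\mathsf E[\Sigma'^{\,2d}]}{(2d)!}\le2\cdot4^{-d}\,\mathsf E\big[\cosh(2\Sigma')-1-2\Sigma'^{\,2}\big].$$
The second inequality uses $d\ge2$.

Put $z_i=\mathsf E[\cosh2\bar X_i]-1$. Since $|\bar X_i|\le\pi$, we have $z_i=2\,\mathsf E[\bar X_i^2]+O(\mathsf E[\bar X_i^4])$ and $\sum_iz_i=O(G)$. As $G\le1$,
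$$\mathsf E[\cosh2\Sigma']=\prod_i(1+z_i)=1+2\sum_i\mathsf E[\bar X_i^2]+O(Q+G^2).$$
Finally, $\sum_i\mathsf E[\bar X_i^2]=\mathsf E[\Sigma'^{\,2}]$, and the lemma follows. $\square$

## B Precision and random bits

*Rounding the weights.* Write $\Lambda_i=-\ln U_i$, with $U_i$ uniform in $(0,1]$. The algorithm uses $U_i$ rounded up to a multiple of $2^{-\nu}$, and computes the weight as a multiple of $2^{-\nu}$. The parameter $\nu=O(\log n)$ is chosen below.

In any level, the ideal weight is a function of $U_i$ that vanishes outside an interval contained in $[n^{-16},1]$. On that interval its Lipschitz constant is at most $n^{17}/p_0$. Hence, for any constant $a$, we can choose $\nu=O(\log n)$ so that the computed and ideal weights differ by at most $n^{-a}$, except with probability $n^{-a}$. The exception covers values of $U_i$ near the endpoints of the interval.

Let $\tilde G_r$ be the value of $G_r$ for the computed weights. The function $\kappa$ is 1-Lipschitz and bounded by 2, so
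$$|\tilde G_r-G_r|\le n\,(e^{\tau_r}M+2)\,n^{-a}.$$
We have $\tau_r\le16L/p_0$, $W\le n^{2c+3}$ and $T\ge1/6$. A large enough constant $a$ therefore ensures that $\sum_r|\tilde G_r-G_r|\le T/(nW)$ for every guess $W$.

Lemma 2 applies directly to the computed weights. In the proof of Lemma 7, replacing $G_r$ by $\tilde G_r$ changes $\frac WN\Gamma$ by at most $T/n$. It also preserves the bounds $G_r\le1/4$, $\mu_r\le1/4$ and $\Gamma=O(NT/W)$. So Lemma 7 holds for the rounded sketch.

*Space and time.* Each counter is a multiple of $2^{-\nu}$ of magnitude $n^{O(1)}$, and occupies $O(\log n)$ bits. We read $b_i$, $\sigma_i$ and the rounded $U_i$ from disjoint bits of the value at $i$ of a random polynomial of degree less than $2d$. The polynomial is over a field of characteristic 2 and size $n^{O(1)}$. Its coefficients take $O(\log m\log n)$ bits, and the slopes and breakpoints of $\gamma$ take $O(K\log n)$ bits. The total space is $O(m\log n)=O(K\epsilon^{-2}\log n)$.

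An update evaluates the polynomial in $O(\log m)$ field operations. It then computes one logarithm, inverts $\gamma$ by binary search over its pieces, computes one exponential, and changes $A_{b_i}$ and $C_{b_i}$. This gives the update time stated in Theorem 8.
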